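\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\def\a{{\bf a}}\def\bb{{\bf b}}\def\g{{\bf g}}\def\uu{{\bf u}}\def\vv{{\bf v}}
\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\G{{\bf G}}\def\W{{\bf W}}\def\X{{\bf X}}\def\Z{{\bf Z}}
\def\R{\mathbb{R}}
\def\cB{{\cal B}}\def\cC{{\cal C}}\def\cD{{\cal D}}\def\cK{{\cal K}}\def\cX{{\cal X}}
\def\gammainc{\gamma_{inc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An elementary proof of the exact block-length dependent\\ thresholds of $\ell_2/\ell_1$-optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

In \cite{StojnicBlock09,StojnicOpt13} Stojnic determined, for every block-length, the exact number of random linear equations per unknown that $\ell_2/\ell_1$-optimization needs in order to recover a block-sparse vector. The standard proofs of this result rest either on Gordon's comparison theorem for Gaussian processes or on the kinematic formula of conic integral geometry. Here we give a short proof that needs neither, and that does not use Gaussian concentration of Lipschitz functions. We build a random subspace one line at a time and control the effect of each line through the fundamental theorem of calculus. Both sides of the threshold, with exponentially small error probabilities, then follow from Chernoff's bound for three sums of independent random variables.

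\vspace*{0.25in} \noindent {\bf Index Terms: Linear systems of equations; block-sparse vectors; $\ell_2/\ell_1$-optimization; random subspaces}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The basic problem of compressed sensing is to recover a sparse vector $\x\in\R^N$ from the equations
\begin{equation}
A\x=\y, \label{eq:system}
\end{equation}
where the $M\times N$ matrix $A$ and the vector $\y$ are known and $M<N$. By the work of Cand\`es, Romberg and Tao \cite{CRT} and of Donoho \cite{DonohoPol}, for suitable random $A$ it is enough to pick the solution of (\ref{eq:system}) with the smallest $\ell_1$ norm. This remains so in the \emph{linear} regime, in which $M$ and the number of nonzero components of $\x$ are both proportional to $N$. In that regime success turns into failure abruptly as the constants of proportionality cross a certain curve.

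This paper is about the corresponding curve for vectors whose nonzero components come in blocks. The curve is known \cite{StojnicBlock09,StojnicOpt13}. Our purpose is to derive it, from both sides, with as few tools as possible.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Block-sparse vectors and $\ell_2/\ell_1$-optimization}
\label{sec:alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $N=dn$ and $M=dm$. We cut $\x\in\R^N$ into $n$ consecutive blocks $\X_1,\dots,\X_n\in\R^d$, and likewise write $\W_i,\Z_i,\G_i$ for the blocks of vectors $\w,\z,\g$. Fix a set $S\subset\{1,\dots,n\}$ of $k$ locations and a unit vector $\uu_i\in\R^d$ for each $i\in S$. The $k$-block-sparse vectors with these locations and directions form the set
\begin{equation*}
\cX=\{\x \;|\; \X_i \mbox{ is a positive multiple of } \uu_i \mbox{ for } i\in S, \mbox{ and } \X_i=0 \mbox{ for } i\notin S\}.
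\end{equation*}
Given measurements $\y$ of such a vector, $\ell_2/\ell_1$-optimization (see, e.g., \cite{SPH}) solves
\begin{eqnarray}
\mbox{min} & & f(\x)=\sum_{i=1}^{n}\|\X_i\|_2\nonumber \\
\mbox{subject to} & & A\x=\y. \label{eq:l2l1}
\end{eqnarray}
Throughout, the block-length $d\geq 1$ and the ratios $\alpha=m/n\in(0,1)$ and $\beta=k/n\in(0,1)$ stay fixed while $n$ grows. The null-space $\nul(A)$ is assumed to be uniformly distributed among the $(N-M)$-dimensional subspaces of $\R^N$, as it is when $A$ has i.i.d. standard normal entries. An event has \emph{overwhelming probability} if, for some constant $c>0$ and all large $n$, its probability is at least $1-e^{-cN}$. The \emph{weak threshold} $\beta_w$ is the supremum of those $\beta$ for which (\ref{eq:l2l1}) recovers the vectors in $\cX$ with overwhelming probability.

Stojnic obtained a lower bound on $\beta_w$ in \cite{StojnicBlock09} and a matching upper bound in \cite{StojnicOpt13}. The combined statement is Theorem 3 of \cite{StojnicOpt13}, and it is Theorem \ref{thm:main} below. We know of two routes to it.

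The first route goes through Gordon's min-max comparison theorem and its corollary, the escape through a mesh theorem \cite{Gordon88}, which Rudelson and Vershynin \cite{RV08} brought into compressed sensing. In \cite{StojnicBlock09,StojnicOpt13} these are combined with Lagrange duality, an analysis of order statistics, and Gaussian concentration. The computations were streamlined in \cite{CRPW,TOH15}. It was also observed that the failure side can be obtained by applying the argument for the success side to a dual problem \cite[Remark 2.9]{ALMT}, \cite{StojnicMesh}. The outcome is the shortest earlier proof known to us. It still requires the comparison theorem and Gaussian concentration, and these carry the difficulty.

The second route is due to Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}, and was simplified in \cite{MT14}. It expresses the probability of recovery through the conic kinematic formula, uses a Steiner formula to show that the intrinsic volumes of a cone concentrate, and then locates their mean.

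Two further works are closely related. Donoho, Johnstone and Montanari \cite{DJM} connect the threshold to the risk of block soft thresholding. Chen, Zhang, Ji, Dong and Liu \cite{CZJDL} recently obtained the thresholds of real and complex $\ell_1$-optimization for a much wider class of matrices, with random supports and with probability tending to one, by analyzing an iterative construction.

We keep the outline that the two routes share. Success and failure each follow if a random subspace misses a fixed cone. The distances from a Gaussian vector to the two cones are estimated by weak duality and soft thresholding, as in \cite{StojnicBlock09,CRPW,ALMT}; the two parts of a thresholded Gaussian vector also serve the two sides of the threshold in \cite{CZJDL}. Our contribution is the step in between. We show by a one-variable computation that a random $p$-dimensional subspace misses a cone whenever the squared distance from a Gaussian vector to that cone is noticeably larger than $p$. The only results we quote are textbook ones: the Lagrange multiplier rule, the basic properties of the nearest-point map of a convex cone, and Chernoff's bound for i.i.d. sums.

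Section \ref{sec:theorems} contains two key theorems, one deterministic and one probabilistic. In Section \ref{sec:bounds} we use them to bound $\beta_w$ from both sides. Section \ref{sec:discuss} comments on the argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Key theorems}
\label{sec:theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We begin with the usual optimality conditions for (\ref{eq:l2l1}). At every $\x\in\cX$ the subdifferential of $f$ is
\begin{equation*}
\cB=\{\z\;|\;\Z_i=\uu_i \mbox{ for } i\in S, \mbox{ and } \|\Z_i\|_2\leq 1 \mbox{ for } i\notin S\}.
\end{equation*}
This set is compact and convex and does not contain $0$. Set
\begin{equation*}
\Delta(\w)=\max_{\z\in\cB}\z^T\w=\sum_{i\in S}\uu_i^T\W_i+\sum_{i\notin S}\|\W_i\|_2,\qquad
\cC=\{\w\;|\;\Delta(\w)\leq 0\},\qquad \cK=\bigcup_{t\geq 0}t\cB.
\end{equation*}
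Then $\cC$ and $\cK$ are closed convex cones, and
\begin{equation}
\z^T\w\leq 0\quad \mbox{for all } \z\in\cK,\ \w\in\cC. \label{eq:polar}
\end{equation}

\begin{theorem}(Conditions for success and failure)
\label{thm:cond}
\begin{enumerate}
\item If $\nul(A)\cap\cC=\{0\}$, then every $\x\in\cX$ is the unique solution of (\ref{eq:l2l1}) with $\y=A\x$.
\item If $\nul(A)^\perp\cap\cK=\{0\}$, then no $\x\in\cX$ is a solution of (\ref{eq:l2l1}) with $\y=A\x$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case $f(\x+\w)\geq f(\x)+\Delta(\w)>f(\x)$ for each nonzero $\w\in\nul(A)$. For the second part, recall the Lagrange multiplier rule \cite[Theorem 27.4]{Rock}: if $V$ is a subspace and $\x$ minimizes a finite convex function over $\x+V$, then some subgradient at $\x$ lies in $V^\perp$. If $\x\in\cX$ solved (\ref{eq:l2l1}), then $\nul(A)^\perp$ would therefore contain a point of $\cB$, which is a nonzero point of $\cK$.
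\end{proof}

Both conditions ask that a uniformly distributed subspace miss a cone, so one estimate will handle both. Fix $\lambda>0$. For a convex cone $\cD\subset\R^N$ let
\begin{equation*}
J(\cD)=E\,e^{-\lambda\dist(\g,\cD)^2/2},
\end{equation*}
where the expectation is over a standard normal vector $\g\in\R^N$ only. If $\cD$ is a subspace of codimension $q$, then $J(\cD)=(1+\lambda)^{-q/2}$, so each extra dimension multiplies $J$ by $\sqrt{1+\lambda}$. The next lemma says that, on average, adding a random line to an arbitrary convex cone does no more than that.

We need a few standard facts about projections (see, e.g., \cite{HUL}). Let $\cD$ be closed, and let $r(\vv)$ be $\vv$ minus its nearest point in $\cD$, so that $\|r(\vv)\|_2=\dist(\vv,\cD)$. Then $r$ is continuous and
\begin{equation}
r(s\vv)=s\,r(\vv)\ \ (s\geq 0),\qquad r(\vv)^T\vv=\|r(\vv)\|_2^2,\qquad \nabla\|r(\vv)\|_2^2=2r(\vv). \label{eq:proj}
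\end{equation}

\begin{lemma}(Adding one random line)
\label{lem:line}
Let $\cD\subset\R^N$ be a convex cone and let $\a\in\R^N$ be a standard normal vector. Then
\begin{equation*}
E\,J(\cD+\R\a)\leq\sqrt{1+\lambda}\;J(\cD).
\end{equation*}
\end{lemma}
\begin{proof}
Replacing $\cD$ by its closure changes neither side, so let $\cD$ be closed. Take $\g$ independent of $\a$ and set
\begin{equation*}
\phi(s)=e^{-\lambda\|r(\g+s\a)\|_2^2/2},\quad s\in\R.
\end{equation*}
The function $\phi$ is continuously differentiable and at most $1$, and $E\,J(\cD+\R\a)=E\sup_s\phi(s)$. If $\a\notin\cD$, then $\|r(\g+s\a)\|_2=s\|r(\a+\g/s)\|_2\rightarrow\infty$ as $s\rightarrow+\infty$, and so $\phi(s)\rightarrow 0$. With the notation $x_+=\max(x,0)$, the fundamental theorem of calculus therefore gives
\begin{equation}
E\sup_s\phi(s)\leq P(\a\in\cD)+\int_{-\infty}^{\infty}E(-\phi'(s))_+\,ds. \label{eq:ftc}
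\end{equation}
For a fixed $s$ the vectors
\begin{equation*}
\tilde{\g}=\frac{\g+s\a}{\sqrt{1+s^2}},\qquad \tilde{\a}=\frac{\a-s\g}{\sqrt{1+s^2}}
\end{equation*}
are again independent and standard normal, and $\sqrt{1+s^2}\,\a=s\tilde{\g}+\tilde{\a}$. By (\ref{eq:proj}),
\begin{equation*}
-\phi'(s)=\lambda\, r(\g+s\a)^T\a\;\phi(s)=\lambda\left(s\|r(\tilde{\g})\|_2^2+r(\tilde{\g})^T\tilde{\a}\right)e^{-\lambda(1+s^2)\|r(\tilde{\g})\|_2^2/2}.
\end{equation*}
Given $\tilde{\g}$, the term $r(\tilde{\g})^T\tilde{\a}$ is centered normal with variance $\|r(\tilde{\g})\|_2^2$. Let $\rho=\dist(\g,\cD)$, and let $\xi$ be a standard normal variable independent of $\rho$. We have shown that
\begin{equation*}
E(-\phi'(s))_+=E\left[e^{-\lambda\rho^2/2}\;\lambda\rho\,(s\rho+\xi)_+\,e^{-\lambda(s\rho)^2/2}\right].
\end{equation*}
The expression in brackets is nonnegative, and it vanishes when $\rho=0$. We integrate over $s$ inside the expectation and, when $\rho>0$, substitute $\sigma=s\rho$. This gives
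\begin{equation}
\int_{-\infty}^{\infty}E(-\phi'(s))_+\,ds=E\left[e^{-\lambda\rho^2/2}\,1_{\{\rho>0\}}\right]\cdot\lambda\int_{-\infty}^{\infty}E(\sigma+\xi)_+\,e^{-\lambda\sigma^2/2}\,d\sigma. \label{eq:factor}
\end{equation}
The second factor is $\sqrt{2\pi\lambda}$ times the expected positive part of a centered normal variable of variance $1/\lambda+1$. It thus equals $\sqrt{2\pi\lambda}\sqrt{(1/\lambda+1)/(2\pi)}=\sqrt{1+\lambda}$. Finally, $P(\a\in\cD)=P(\rho=0)=E[e^{-\lambda\rho^2/2}\,1_{\{\rho=0\}}]$. The right-hand side of (\ref{eq:ftc}) is hence at most $\sqrt{1+\lambda}\,E\,e^{-\lambda\rho^2/2}$.
\end{proof}

\begin{theorem}(A random subspace misses a distant cone)
\label{thm:miss}
Let $\cD\subset\R^N$ be a closed convex cone and let $L$ be a uniformly distributed subspace of dimension $p$, $1\leq p\leq N$. Suppose that $\eta,c>0$ and that a standard normal vector $\g$ satisfies $\dist(\g,\cD)^2\geq p+\eta N$ with probability at least $1-e^{-cN}$. Then
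\begin{equation*}
P(L\cap\cD\neq\{0\})\leq 2N\left(e^{-c\eta N/2}+e^{-cN/2}\right).
\end{equation*}
\end{theorem}
\begin{proof}
Realize $L$ as the span of independent standard normal vectors $\a_1,\dots,\a_p$, independent of $\g$. If a nonzero linear combination of them lies in $\cD$, divide it by the absolute value of one of its nonzero coefficients. This shows that $\pm\a_j\in\cD+\spn\{\a_i\,|\,i\neq j\}$ for some $j$ and some choice of sign. Each of these $2p$ events has probability $P(\g\in\cD_{p-1})$, where $\cD_j=\cD+\spn\{\a_1,\dots,\a_j\}$. By the definition of $J$ and by Lemma \ref{lem:line}, applied conditionally to each of $\cD_{p-2},\dots,\cD_0=\cD$,
\begin{equation}
P(L\cap\cD\neq\{0\})\leq 2p\,P(\g\in\cD_{p-1})\leq 2p\,E\,J(\cD_{p-1})\leq 2p\,(1+\lambda)^{(p-1)/2}J(\cD). \label{eq:miss}
\end{equation}
Now take $\lambda=c$, and use $(1+c)^{(p-1)/2}\leq e^{cp/2}$, $J(\cD)\leq e^{-c(p+\eta N)/2}+e^{-cN}$, and $p\leq N$.
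\end{proof}

The ingredients of Lemma \ref{lem:line} have a history. Bounding the maximum of a random function through the integral of its derivative is the simplest form of Rice's method \cite{AW09}. Rotating a pair of Gaussian vectors is the device of the Maurey--Pisier proof of Gaussian concentration \cite{Pisier86}. Up to normalization, $J$ is the conic Wills functional of McCoy and Tropp \cite[Remark 4.7]{MT14}, and the inequality of the lemma can also be deduced from their Steiner formula together with the kinematic formula. What we have not seen before is the direct proof, which makes both formulas unnecessary here.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower- and upper-bounding $\beta_w$}
\label{sec:bounds}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In view of Theorems \ref{thm:cond} and \ref{thm:miss}, all we need are lower bounds on the distances from a standard normal vector $\g$ to $\cC$ and to $\cK$. One test vector is enough for each. Indeed, if $\bb^T\vv\leq 0$, then
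\begin{equation}
\|\g-\vv\|_2^2\geq 2\bb^T(\g-\vv)-\|\bb\|_2^2\geq 2\bb^T\g-\|\bb\|_2^2. \label{eq:weak}
\end{equation}
To produce the test vectors, fix a constant $t>0$ and write $\g=\z+\w$, where
\begin{equation*}
\W_i=\G_i-t\uu_i\quad (i\in S),\qquad \W_i=(\|\G_i\|_2-t)_+\frac{\G_i}{\|\G_i\|_2}\quad (i\notin S).
\end{equation*}
For $i\in S$ we have $\Z_i=t\uu_i$. For $i\notin S$ we have $\|\Z_i\|_2\leq t$ and $\Z_i^T\W_i=t\|\W_i\|_2$. Hence $\z\in t\cB\subset\cK$ and $\z^T\w=t\Delta(\w)$. Using (\ref{eq:polar}) and (\ref{eq:weak}), first with $\bb=\z$ and then with $\bb=\w$, we obtain
\begin{align}
\dist(\g,\cC)^2 &\geq \|\g\|_2^2-\|\w\|_2^2, \label{eq:distC}\\
\dist(\g,\cK)^2 &\geq \|\w\|_2^2+2t\Delta(\w)\qquad \mbox{whenever } \Delta(\w)\leq 0. \label{eq:distK}
\end{align}
Let $\chi$ be the length of a standard normal vector in $\R^d$, and for $t\geq 0$ set
\begin{equation*}
\Psi(t)=(1-\beta)E(\chi-t)_+^2+\beta(d+t^2),\qquad h(t)=(1-\beta)E(\chi-t)_+-\beta t.
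\end{equation*}
The three random quantities on the right of (\ref{eq:distC}) and (\ref{eq:distK}) have means
\begin{equation*}
E\|\g\|_2^2=nd,\qquad E\|\w\|_2^2=n\Psi(t),\qquad E\Delta(\w)=nh(t).
\end{equation*}
Each of them is a sum of $\beta n$ i.i.d. terms over $i\in S$ plus a sum of $(1-\beta)n$ i.i.d. terms over $i\notin S$. The laws of the terms depend only on $d$ and $t$. The $i$-th term is bounded in absolute value by a constant times $1+\|\G_i\|_2^2$, so its moment generating function is finite near zero. By Chernoff's bound, for every fixed $\epsilon>0$ all three quantities are within $\epsilon n$ of their means with overwhelming probability.

The function $h$ is continuous and decreases strictly from $h(0)>0$ to $-\infty$, so it has a unique zero $t_*>0$. Since $\Psi'=-2h$, this zero minimizes $\Psi$. We set
\begin{equation}
\Psi_*=\Psi(t_*)=\min_{t\geq 0}\left((1-\beta)E(\chi-t)_+^2+\beta(d+t^2)\right) \label{eq:psistar}
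\end{equation}
and show that the threshold is at $\alpha d=\Psi_*$.

\medskip\noindent\textbf{Success when $\alpha d>\Psi_*$.} Take $t=t_*$. The right-hand side of (\ref{eq:distC}) has mean $n(d-\Psi_*)$, which exceeds $N-M=n(d-\alpha d)$ by a fixed positive multiple of $n$. So for some constant $\eta>0$ we have $\dist(\g,\cC)^2\geq N-M+\eta N$ with overwhelming probability. Theorem \ref{thm:miss}, with $L=\nul(A)$, shows that $\nul(A)\cap\cC=\{0\}$ with overwhelming probability. On this event (\ref{eq:l2l1}) recovers every $\x\in\cX$, by Theorem \ref{thm:cond}.

\medskip\noindent\textbf{Failure when $\alpha d<\Psi_*$.} Take $t>t_*$ so close to $t_*$ that $\Psi(t)+2th(t)>\alpha d$. Since $h(t)<0$, we have $\Delta(\w)\leq 0$ with overwhelming probability. The right-hand side of (\ref{eq:distK}) has mean $n(\Psi(t)+2th(t))$, which exceeds $M=n\alpha d$ by a fixed positive multiple of $n$. So for some constant $\eta>0$ we have $\dist(\g,\cK)^2\geq M+\eta N$ with overwhelming probability. Theorem \ref{thm:miss}, with the uniformly distributed $M$-dimensional subspace $L=\nul(A)^\perp$, shows that $\nul(A)^\perp\cap\cK=\{0\}$ with overwhelming probability. On this event no $\x\in\cX$ solves (\ref{eq:l2l1}), by Theorem \ref{thm:cond}.

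\medskip
This determines the threshold. It remains to express it in the variables of \cite{StojnicBlock09,StojnicOpt13}. Let $\gammainc(x,a)=\Gamma(a)^{-1}\int_0^x s^{a-1}e^{-s}ds$ be the incomplete gamma function, and let $\gammainc^{-1}(\cdot,a)$ be its inverse in the first argument. Since $\chi^2/2$ has the gamma distribution with shape $d/2$, the distribution function of $\chi$ is $F(t)=\gammainc(t^2/2,d/2)$, and $F^{-1}(x)=\sqrt{2\gammainc^{-1}(x,d/2)}$. The substitution
\begin{equation}
\theta=1-(1-\beta)F(t) \label{eq:theta}
\end{equation}
is a decreasing bijection from $t\in[0,\infty)$ to $\theta\in(\beta,1]$. For $j=1,2$ it turns the truncated moment $(1-\beta)E[\chi^j1_{\{\chi>t\}}]$ into
\begin{equation}
\mu_j(\theta)=(1-\beta)\frac{2^{j/2}\,\Gamma(\frac{d+j}{2})}{\Gamma(\frac{d}{2})}\left(1-\gammainc\left(\gammainc^{-1}\left(\frac{1-\theta}{1-\beta},\frac{d}{2}\right),\frac{d+j}{2}\right)\right). \label{eq:mu}
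\end{equation}
Expanding the definitions of $h$ and $\Psi$ gives $h=\mu_1-t\theta$ and $\Psi=\mu_2-2t\mu_1+t^2\theta+\beta d$. The quantity that \cite{StojnicOpt13} compares with $\alpha d$ is
\begin{equation*}
T(t)=\mu_2+\beta d-\frac{\mu_1^2}{\theta}=\Psi-\frac{h^2}{\theta}.
\end{equation*}
Clearly $T(t_*)=\Psi_*$. Differentiating in $t$, with $\Psi'=-2h$ and $h'=-\theta$, we find $T'=h^2\theta'/\theta^2\leq 0$. Since $\mu_1/\theta-t=h/\theta$ has the sign of $t_*-t$, it follows that
\begin{equation}
\frac{\mu_1}{\theta}\geq t\ \Longrightarrow\ T(t)\geq\Psi_*,\qquad\qquad \frac{\mu_1}{\theta}\leq t\ \Longrightarrow\ T(t)\leq\Psi_*. \label{eq:compare}
\end{equation}
We can now state Theorem 3 of \cite{StojnicOpt13}. The $\epsilon$'s, which are arbitrarily small constants there, may be any constants in $[0,1)$.

\begin{theorem}(Exact weak threshold \cite{StojnicBlock09,StojnicOpt13})
\label{thm:main}
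Fix $d\geq 1$ and $\alpha=m/n$, $\beta=k/n$ in $(0,1)$, and let $n$ be large. Suppose that the null-space of the $dm\times dn$ matrix $A$ is uniformly distributed in the Grassmannian. Let $\cX$ be the set of $k$-block-sparse vectors with any prescribed locations and directions of the nonzero blocks. Let $\mu_1,\mu_2$ be as in (\ref{eq:mu}), and let $\epsilon_1,\dots,\epsilon_5\in[0,1)$ be constants.
\begin{enumerate}
\item Suppose that $\hat{\theta}\in[\beta,1]$ satisfies
\begin{equation}
(1-\epsilon_1)\frac{\mu_1(\hat{\theta})}{\hat{\theta}}=\sqrt{2\gammainc^{-1}\left(\frac{(1+\epsilon_1)(1-\hat{\theta})}{1-\beta},\frac{d}{2}\right)} \label{eq:theta1}
\end{equation}
and that
\begin{equation}
\alpha d>\mu_2(\hat{\theta})+\beta d-\frac{\mu_1(\hat{\theta})^2}{\hat{\theta}}. \label{eq:alpha1}
\end{equation}
Then, with overwhelming probability, every $\x\in\cX$ is the unique solution of (\ref{eq:l2l1}) with $\y=A\x$.
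\item Suppose that $\hat{\theta}\in[\beta,1]$ satisfies
\begin{equation}
(1+\epsilon_2)\frac{\mu_1(\hat{\theta})}{\hat{\theta}}=\sqrt{2\gammainc^{-1}\left(\frac{(1-\epsilon_2)(1-\hat{\theta})}{1-\beta},\frac{d}{2}\right)} \label{eq:theta2}
\end{equation}
and that
\begin{equation}
\alpha d<\frac{1}{(1+\epsilon_3)^2}\left((1-\epsilon_4)\mu_2(\hat{\theta})+\beta d-(1+\epsilon_5)^2\frac{\mu_1(\hat{\theta})^2}{\hat{\theta}}\right). \label{eq:alpha2}
\end{equation}
Then, with overwhelming probability, no $\x\in\cX$ is a solution of (\ref{eq:l2l1}) with $\y=A\x$.
\end{enumerate}
\end{theorem}
\begin{proof}
The value $\hat{\theta}=\beta$ solves neither (\ref{eq:theta1}) nor (\ref{eq:theta2}), because the left-hand sides vanish there and the right-hand sides do not. So $\hat{\theta}$ corresponds through (\ref{eq:theta}) to some $t\geq 0$.

In the first part, the right-hand side of (\ref{eq:theta1}) is $F^{-1}((1+\epsilon_1)F(t))\geq t$, so $\mu_1/\hat{\theta}\geq t$. By (\ref{eq:alpha1}) and (\ref{eq:compare}), $\alpha d>T(t)\geq\Psi_*$. This is the case of success above.

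In the second part, the right-hand side of (\ref{eq:theta2}) is $F^{-1}((1-\epsilon_2)F(t))\leq t$, so $\mu_1/\hat{\theta}\leq t$. By (\ref{eq:alpha2}) and (\ref{eq:compare}), $\alpha d\leq(1+\epsilon_3)^2\alpha d<T(t)\leq\Psi_*$. This is the case of failure above.
\end{proof}

When all the $\epsilon$'s are zero, (\ref{eq:theta1}) and (\ref{eq:theta2}) both reduce to $h(t)=0$. The right-hand sides of (\ref{eq:alpha1}) and (\ref{eq:alpha2}) then both equal $\Psi_*$, so there is no gap between the two parts.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discuss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have proved both halves of the exact weak threshold theorem for $\ell_2/\ell_1$-optimization, including the half that \cite{StojnicOpt13} takes from \cite{StojnicBlock09}. The proof covers every block-length and gives exponentially small error probabilities. For $d=1$ it yields the weak threshold of $\ell_1$-optimization.

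There are two savings over the earlier proofs. The main one is Lemma \ref{lem:line}, which takes the place of the comparison theorem in the first route and of the kinematic and Steiner formulas in the second. It is sharp enough for this because (\ref{eq:ftc}) gives nothing away: $\phi$ is unimodal, so when it vanishes at $+\infty$ its supremum equals its total decrease. The homogeneity of the cone then separates the integral in (\ref{eq:factor}) into two factors, one of which does not depend on the cone.

The other saving is that Theorem \ref{thm:miss} asks only for a lower bound on a distance. Such a bound is certified by one test vector, built with one deterministic value of $t$. We therefore never compute a projection onto $\cC$ or $\cK$, sort the block norms, or exchange a minimum over $t$ with an expectation. The only random quantities that have to concentrate are sums of independent terms.

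Lemma \ref{lem:line} and Theorem \ref{thm:miss} make no use of the block structure, and the bound (\ref{eq:miss}) holds for every closed convex cone in every dimension. To treat another convex recovery program in the same way, one has to supply its optimality conditions and the analogues of (\ref{eq:distC}) and (\ref{eq:distK}). The argument does depend on the rotational invariance of the null-space, so it says nothing about the structured matrices covered by results such as \cite{CZJDL}.

\begin{thebibliography}{99}

\bibitem{ALMT}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
{\em Information and Inference}, 3(3):224--294, 2014. arXiv:1303.6672.

\bibitem{AW09}
J.-M. Aza\"{\i}s and M.~Wschebor.
{\em Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{CRT}
E.~Cand\`es, J.~Romberg, and T.~Tao.
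Stable signal recovery from incomplete and inaccurate measurements.
{\em Comm. Pure Appl. Math.}, 59(8):1207--1223, 2006.

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
{\em Found. Comput. Math.}, 12(6):805--849, 2012. arXiv:1012.0621.

\bibitem{CZJDL}
Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong, and W.~Liu.
A projection criterion for Gaussian phase transitions in basis pursuit.
Preprint, arXiv:2612.44452.

\bibitem{DonohoPol}
D.~Donoho.
High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension.
{\em Discrete Comput. Geom.}, 35(4):617--652, 2006.

\bibitem{DJM}
D.~Donoho, I.~Johnstone, and A.~Montanari.
Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising.
{\em IEEE Trans. Inform. Theory}, 59(6):3396--3433, 2013. arXiv:1111.1041.

\bibitem{Gordon88}
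Y.~Gordon.
On Milman's inequality and random subspaces which escape through a mesh in $\R^n$.
In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{HUL}
J.-B. Hiriart-Urruty and C.~Lemar\'echal.
{\em Convex Analysis and Minimization Algorithms I}. Springer, 1993.

\bibitem{MT14}
M.~B. McCoy and J.~A. Tropp.
From Steiner formulas for cones to concentration of intrinsic volumes.
{\em Discrete Comput. Geom.}, 51(4):926--963, 2014. arXiv:1308.5265.

\bibitem{Pisier86}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In {\em Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{Rock}
R.~T. Rockafellar.
{\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{RV08}
M.~Rudelson and R.~Vershynin.
On sparse reconstruction from Fourier and Gaussian measurements.
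{\em Comm. Pure Appl. Math.}, 61(8):1025--1045, 2008.

\bibitem{StojnicBlock09}
M.~Stojnic.
Block-length dependent thresholds in block-sparse compressed sensing.
arXiv:0907.3679, 2009.

\bibitem{StojnicMesh}
M.~Stojnic.
Meshes that trap random subspaces.
arXiv:1304.0003, 2013.

\bibitem{StojnicOpt13}
M.~Stojnic.
Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds.
arXiv:1304.0001, 2013.

\bibitem{SPH}
M.~Stojnic, F.~Parvaresh, and B.~Hassibi.
On the reconstruction of block-sparse signals with an optimal number of measurements.
{\em IEEE Trans. Signal Process.}, 57(8):3075--3085, 2009. arXiv:0804.0041.

\bibitem{TOH15}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
Regularized linear regression: a precise analysis of the estimation error.
In {\em Proc. 28th Conference on Learning Theory}, pages 1683--1709, 2015.

\end{thebibliography}

\end{document}
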